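# Adversarial Bandits with Expiring Arms: Near-Optimal Ranking Regret from the Order of Departure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation catalogues change as items are listed and withdrawn. The standard model is the sleeping bandit, in which the learner competes with the best ranking of $K$ arms. With adversarial losses and availabilities, its minimax regret is $\tilde\Theta(K\sqrt T)$, a factor $\sqrt K$ above that of a fixed catalogue. We show that this factor disappears when each arm is listed once and the learner knows the order in which the current arms will leave. Future arrivals need not be known. More generally, suppose there are $n$ intervals of availability and a forecast of their order of expiry has $Q$ inversions. Against an oblivious adversary, an efficient algorithm has regret $O(\sqrt{(n+Q)T}\log^{7/2}K)$ without knowing $n$ or $Q$. With a matching lower bound, this determines the minimax regret as $\sqrt{T\min\{n+Q,K^2,T\}}$ up to powers of $\log K$. Revealing the entire schedule improves the worst-case rate by at most a factor $K^{o(1)}$ over revealing the order of expiry. Obliviousness is necessary: adaptive losses force regret $\Omega(K\sqrt T)$ even on a known schedule that lists each arm once.

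## I. Introduction

Advertisements, coupons, job postings and course offerings have limited lifetimes. A platform chooses among the items currently on offer and receives feedback only on its choice. Since no single item need be available throughout, the usual benchmark is the best *ranking*, which plays its highest available item in each round.

Kleinberg, Niculescu-Mizil and Sharma [1] showed that the regret against this benchmark lies between $\Omega(K\sqrt T)$ and $O(K\sqrt{T\log K})$. Their lower bound repeatedly withdraws the best arm without warning. Many listings, however, carry an expiry date, and in some catalogues nothing expires at all. With full feedback and no arrivals, knowing the order of expiry saves only a logarithmic factor [3]. With bandit feedback its value has, to our knowledge, remained open. For arms that are listed once with announced expiry dates, the available bounds are $\Omega(\sqrt{KT})$ [2] and $O(K\sqrt T)$. The latter comes from restarting an optimal bandit algorithm [4] at every change.

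The main challenge already appears with $K/2$ permanent arms and $K/2$ short-lived ones. A ranking can leave its favourite permanent arm and return to it about $K$ times, and searching for that arm after each interruption costs $K\sqrt T$ in total. The learner must therefore remember it. Cumulative loss is no guide, because the arm may be very bad whenever the ranking does not use it.

Our approach is to remember which arms have recently *beaten* the learner. In each block of rounds we run a fresh bandit algorithm and audit arms against it, each to a random precision. An arm that appears to have won is flagged and receives more attention later. False flags are hard to avoid when losses fluctuate within a block. We design the audit so that a false flag is either unlikely or comes with a gain that pays for it.

Our contributions are the following.

- We give an efficient algorithm with regret $\tilde O(\sqrt{(n+Q)T})$. For announced lifetimes, growing catalogues and first-in-first-out catalogues, with each arm listed once, it improves $O(K\sqrt T)$ to $\tilde O(\sqrt{KT})$.
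- We determine the minimax regret for all $n\ge K$ and $Q\ge0$, up to powers of $\log K$.
- We prove a nearly matching lower bound for learners that know the entire schedule.
- We separate oblivious from adaptive losses by a factor $\tilde\Omega(\sqrt K)$.

Section II discusses earlier work and Section III defines the problem. Section IV presents and analyzes the algorithm. Section V gives the lower bounds, Section VI compares costs, and Section VII concludes.

## II. Related Works

Work on changing arm sets divides according to whether it makes a stochastic assumption. Stochastic rewards are treated in [1], in the literature on mortal bandits [5], [6], and for arriving arms in [7]. When availabilities are i.i.d. and independent of the adversarial losses, regret of order $\sqrt T$ was obtained in [8] and $\tilde O(\sqrt{KT})$ in [9]. We assume no distribution for either losses or availabilities.

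Without such assumptions, efficient algorithms are known for per-action regret [10] and internal sleeping regret [11]. These are different benchmarks from the best ranking. Efficiently competing with rankings on arbitrary schedules is as hard as agnostically learning disjunctions [12]. With full feedback, growing and shrinking expert sets are studied in [13] and [3]. Returning to a previously good action is the subject of long-term memory [14], which was extended to bandits with sparse losses in [15].

Our algorithm uses several known tools. Its inner learner is Prod with multiple learning rates [16], combined with implicit exploration [17]; unequal regret guarantees across arms are studied in [18]. Random precisions appear in precision sampling [19] and in tests for non-stationary bandits [20], and we analyze them by a perturbed-leader argument [21]. The audit is a betting test [22] with a fixed-share drift [23]. Cancelling a cost against negative regret is familiar from [24]. Our memory is a move-to-front list [25], and inversions measure forecast error as in caching with predictions [26]. The new ingredients are the audit that pays for its own false flags and the counting argument that turns flags into a ranking guarantee.

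## III. Problem Formulation

### A. System Model

There are $K\ge2$ arms and $T$ rounds. Before play, an adversary fixes nonempty sets $A_t\subseteq[K]$ and losses $\ell_t\in[0,1]^K$. In round $t$ the learner sees $A_t$, plays $I_t\in A_t$, and observes only $\ell_t(I_t)$. We call $(A_t)_{t\le T}$ the *schedule* and write $\Lambda=1+\ln K$.

### B. Lifetime Model

A *spell* is a maximal interval of rounds in which a given arm is available. Let $n$ be the total number of spells. If each arm is listed once, then $n=K$.

When a spell starts, the learner receives a number that forecasts its end. Forecasts are also fixed before play and may be wrong. With ties broken by a fixed rule, they define a total order $\prec$ on spells.

**Definition 1.** An *inversion* is a pair of spells $s\prec s'$ that share a round and for which $s'$ ends strictly before $s$. Let $Q(s')$ count the inversions in which $s'$ ends first, and let $Q=\sum_{s'}Q(s')$.

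Exact expiry dates give $Q=0$. If arms never leave, every forecast gives $Q=0$. If arms leave in order of arrival, that order gives $Q=0$.

### C. The Regret

A ranking $\sigma$ is a total order on the arms, and $\sigma(A)$ is its top element in $A$. The regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)-\min_\sigma\sum_{t=1}^T\ell_t(\sigma(A_t))\Big].$$

## IV. Audited Move-to-Front

### A. The Algorithm

Suppose for now that a bound $D\ge n+Q$ is known. Set
$$\tau=\lceil T/D\rceil,\qquad u=26\Lambda^{3/2}\sqrt\tau,\qquad \Gamma=2560\Lambda^3 .$$
If $T<3\cdot10^6\Lambda^5D$, any play has regret at most $T=O(\Lambda^{5/2}\sqrt{DT})$. We therefore assume the opposite, which gives
$$u\ge16\Lambda\Gamma. \tag{1}$$

A new *block* starts whenever the available set changes or the current block has lasted $\tau$ rounds. There are at most $2n+T/\tau\le3D$ blocks, and they depend only on the schedule. Within a block we identify each available arm with its current spell.

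**Algorithm 1: Audited Move-to-Front (AMF).** Maintain a list of spells, initially empty. Before each block, with available set $A$:

1. Move the spells flagged in the previous block to the front, one at a time.
2. Delete the spells that have ended, and insert each new spell at the front.
3. Let $r(a)$ be the position of $a$ in the list and $f(a)$ its position in $A$ under $\prec$. With $H=\sum_{j\le|A|}1/j$, set
$$w_a=\frac1{2H}\Big(\frac1{r(a)}+\frac1{f(a)}\Big).$$
4. Play the block with Algorithm 2.

The vector $w$ is a probability distribution. Since $H\le\Lambda$,
$$1/w_a\le2\Lambda\min\{r(a),f(a)\},\qquad 1/w_a\le\Lambda K\le e^{2\Lambda}. \tag{2}$$

Algorithm 2 runs a bandit learner, called the *leader*, alongside the audits. The audits never affect the leader's state.

**Algorithm 2: One Block.**

*Initialization.* For each $a\in A$, draw independent uniform variables $U_a,U'_a\in(0,1)$ and put
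$$h_a=\max\{1,U_a/w_a\},\qquad \eta_a=\frac{16\Lambda}{uh_a},\qquad \bar p_a=\frac1{20\Lambda h_a}.$$
Define $h'_a$ and $\eta'_a$ in the same way from $U'_a$. The leader starts with weights $W(a)=1$. Arm $a$ is *audited* if $uh_a\le\tau$ and $\sum_{a'\in A}1/h_{a'}\le5\Lambda$. An audited arm starts with stake $p(a)=\bar p_a/h_a$.

*In round $t$*, let $x_t$ be the distribution proportional to $\eta'_aW_t(a)$, and toss a fresh fair coin.

1. On heads, play $I_t\sim x_t$. For all $a\in A$ set
$$\hat\ell_t(a)=\frac{\ell_t(a)\mathbf 1\{I_t=a\}}{x_t(a)/2+2\eta'_a},\qquad W_{t+1}(a)=W_t(a)\Big(1+\eta'_a\big(\langle x_t,\hat\ell_t\rangle-\hat\ell_t(a)\big)\Big).$$
2. On tails, put $\hat\ell_t=0$, keep $W$ unchanged, and choose one of the following exclusive options.
   - For each audited $a$, with probability $2p_t(a)$: play $a$ and set $Z_t(a)=-\ell_t(a)$.
   - For each audited $a$, with probability $2p_t(a)$: play $I_t\sim x_t$ and set $Z_t(a)=\ell_t(I_t)$.
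   - With the remaining probability: play $I_t\sim x_t$.
3. Every $Z_t(a)$ not set above is zero. For each audited $a$, set
$$q_t(a)=p_t(a)+\eta_aZ_t(a)+\Gamma\eta_a^2,$$
and obtain $p_{t+1}(a)$ by clipping $q_t(a)$ to $[2\eta_a,\bar p_a]$.

*At the end of the block*, flag each audited arm with $S_a+4V_a\ge14\Lambda$, where the following sums run over the block:
$$S_a=\sum_t\ln\Big(1+\frac{\eta_aZ_t(a)}{p_t(a)}\Big),\qquad V_a=\sum_t\frac{\eta_a^2}{p_t(a)}.$$

The procedure is well defined. The caps $\bar p_a$ of the audited arms sum to at most $1/4$, so the probabilities in Step 2 are valid. An audited arm has $h_a\le\tau/u\le u/(640\Lambda^2)$, so its initial stake lies in $[2\eta_a,\bar p_a]$. Finally, $\eta'_a\hat\ell_t(a)\le1/2$, so the weights stay positive.

### B. Regret Analysis of AMF

Fix a ranking, and let $c_b$ be the spell it plays in block $b$. Let $F$ be the total number of flags. We first bound the cost of finding $c_b$ in the two orders.

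**Lemma 1.** On every run,
$$\sum_b\frac{\mathbf 1\{c_b\text{ is flagged in block }b\}}{w_{c_b}}\le2\Lambda^2(2n+Q+F),$$
where each term uses the distribution $w$ of its own block.

*Proof.* Call each insertion, deletion or move to the front an *event*. There are at most $2n+F$ events, and each increases any list position by at most one.

Fix $k\in[K]$. Consider the $N_k$ blocks in which $c_b$ is flagged and $\min\{r(c_b),f(c_b)\}\ge k$. At least $k$ insertions precede the first of them. Let $b<b'$ be consecutive such blocks, and put $c=c_b$, $c'=c_{b'}$. If $c\ne c'$, the two spells cannot both be available in both blocks, because the ranking prefers one of them. So one of three cases holds.

- If $c=c'$, this spell moved to the front after block $b$ and has position at least $k$ in block $b'$. At least $k$ events lie between the blocks.
- If $c'$ was inserted after block $b$, the same conclusion holds.
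- If $c$ ended before block $b'$, consider the at least $k-1$ spells that preceded it under $\prec$ in block $b$. All but at most $Q(c)$ of them end no later than $c$. At least $k-Q(c)$ deletions lie between the blocks.

Each spell plays the role of $c$ in the third case at most once. Thus $kN_k\le2n+F+Q$. By (2), the sum in the lemma is at most $2\Lambda\sum_{k\le K}N_k$, and $\sum_{k\le K}1/k\le\Lambda$. ∎

The next three lemmas concern one block, conditionally on everything before it. Write
$$g_t(a)=\langle x_t,\ell_t\rangle-\ell_t(a),\qquad G(a)=\sum_tg_t(a),\qquad P=\sum_{t,a}Z_t(a).$$
Here $G(a)$ is the leader's regret to $a$, and $P$ is the profit of the audits.

Given the past, $Z_t(a)$ has mean $p_t(a)g_t(a)$ for audited $a$. The learner's loss has mean $\langle x_t,\ell_t\rangle-\sum_{a\text{ audited}}p_t(a)g_t(a)$. Therefore, for each $c\in A$,
$$\mathbb E\sum_t\big(\ell_t(I_t)-\ell_t(c)\big)=\mathbb EG(c)-\mathbb EP. \tag{3}$$

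We need two further facts. First, the leader's state depends only on $U'$, the coin tosses and its own draws on heads. Hence *$(G(a))_a$ is independent of $(U_a)_a$*. Second,
$$\mathbb E\sum_a\frac1{h_a}=\sum_aw_a\Big(1+\ln\frac1{w_a}\Big)\le\Lambda,\qquad\text{so}\qquad\mathbb E\sum_a\eta_a\le\frac{16\Lambda^2}u. \tag{4}$$
The same bounds hold for $h'$ and $\eta'$.

**Lemma 2.** There is a random variable $\xi\ge0$ with $\mathbb E\xi\le2u$ such that $G(a)\le\xi+uh'_a$ for all $a\in A$. Moreover,
$$\sum_aw_a\,\mathbb E[G(a)^+]\le4u.$$

*Proof.* Condition on $U'$ and let $\rho=\sum_a\eta'_a$. Because $x_t(a)\propto\eta'_aW_t(a)$, the update preserves $\sum_aW_t(a)$. So $W_t(a)\le K$.

Fix $a$, and put $\eta=\eta'_a$ and $\beta=2\eta/(x_t(a)/2+2\eta)$. Writing $\mathbb E_t$ for expectation given the past, we have
$$\mathbb E_t\big[\hat\ell_t(a)+2\eta\hat\ell_t(a)^2\big]\le\ell_t(a)(1-\beta)(1+\beta)\le\ell_t(a),$$
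$$\mathbb E_t\langle x_t,\hat\ell_t\rangle\ge\langle x_t,\ell_t\rangle-4\rho,\qquad\mathbb E_t\langle x_t,\hat\ell_t\rangle^2\le2.$$
The variable $z=\eta(\langle x_t,\hat\ell_t\rangle-\hat\ell_t(a))$ satisfies $z\ge-1/2$ and $z^2\le\eta^2(\langle x_t,\hat\ell_t\rangle^2+\hat\ell_t(a)^2)$. The inequality
$$\frac1{1+z}\le1-z+2z^2\qquad(z\ge-1/2) \tag{5}$$
then gives
$$\mathbb E_t\frac{W_t(a)}{W_{t+1}(a)}\le1-\eta\big(g_t(a)-4\rho-4\eta\big)\le e^{-\eta(g_t(a)-8\rho)}.$$
Thus $\exp\big(\eta\sum_{s<t}(g_s(a)-8\rho)\big)/W_t(a)$ is a supermartingale starting at $1$, and $\mathbb Ee^{\eta(G(a)-8\rho\tau)}\le K$.

Put $y_a=G(a)-8\rho\tau-uh'_a$. Using $y^+\le e^{\eta y}/\eta$ and $h'_a\le e^{2\Lambda}$,
$$\mathbb Ey_a^+\le Ke^{-16\Lambda}uh'_a\le u/K.$$
Take $\xi=8\rho\tau+\sum_ay_a^+$. Averaging over $U'$ and using (4) gives $\mathbb E\xi\le128\Lambda^2\tau/u+u\le2u$.

For the second claim, let $L(a)=\sum_t\ell_t(a)$, which is not random. Define $s_a=L(a)+uU'_a/w_a$ and $s_*=\min_as_a$. For every $a'$ we have $G(a)=G(a')+L(a')-L(a)$. So the first claim yields
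$$G(a)^+\le\xi+u+(s_*-L(a))^+.$$
Condition on $U'_{a'}$ for all $a'\ne a$, and let $y=(\min_{a'\ne a}s_{a'}-L(a))^+$. Then
$$(s_*-L(a))^+\le\min\{y,u/w_a\}=\frac u{w_a}\,\mathbb P\big(a\text{ is the unique minimizer of }s\mid y\big).$$
Multiply by $w_a$, take expectations and sum over $a$. The probabilities sum to at most one, which proves the claim. ∎

The leader thus has small regret to a typical arm drawn from $w$. We next show that a larger regret to any particular arm produces flags at a proportional rate.

**Lemma 3.** For every $c\in A$,
$$\mathbb EG(c)\le5u+\frac{2u}{w_c}\,\mathbb P(c\text{ is flagged}).$$

*Proof.* Condition on $U,U'$ and let $a$ be audited. Put $z_t=\eta_aZ_t(a)/p_t(a)$ and $v_t=\eta_a^2/p_t(a)$. Then $|z_t|\le1/2$, $\mathbb E_tz_t=\eta_ag_t(a)$ and $\mathbb E_tz_t^2\le2v_t$. With (5), this gives
$$\mathbb E_t(1+z_t)\le e^{\eta_ag_t(a)},\qquad\mathbb E_t(1+z_t)^{-1}\le e^{-\eta_ag_t(a)+4v_t}.$$
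The corresponding supermartingales and Markov's inequality yield
$$\mathbb P\big(S_a-\eta_aG(a)\ge2\Lambda\big)\le e^{-2\Lambda}, \tag{6}$$
$$\mathbb P\big(\eta_aG(a)-S_a-4V_a\ge2\Lambda\big)\le e^{-2\Lambda}. \tag{7}$$

Now remove the conditioning, and let $\mathcal E=\{uh_c\le G(c)\}$. By (4), the event $\sum_{a\ne c}1/h_a\le4\Lambda$ has probability at least $3/4$. It is independent of $\mathcal E$. When both events hold, $c$ is audited, since $G(c)\le\tau$, and $\eta_cG(c)\ge16\Lambda$. By (7) and (2),
$$\mathbb P(c\text{ is flagged})\ge\tfrac34\mathbb P(\mathcal E)-w_c.$$

When $G(c)\ge u$, independence gives $\mathbb P(\mathcal E\mid G(c))=\min\{1,w_cG(c)/u\}$. Hence
$$\mathbb E\min\{G(c),u/w_c\}\le u+(u/w_c)\,\mathbb P(\mathcal E).$$
Since $h'_c\le1/w_c$, Lemma 2 gives $G(c)\le\xi+\min\{G(c),u/w_c\}$. Combining these three inequalities proves the lemma. ∎

Each flag increases the bound of Lemma 1. The last lemma shows that the audits earn enough to cover this.

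**Lemma 4.** The number $F_b$ of flags in the block satisfies
$$\mathbb EP\ge4u\Lambda^2\,\mathbb EF_b-98u\Lambda^2.$$

*Proof.* Condition on $U,U'$, fix an audited arm and omit its index. Let $o_t=(q_t-\bar p)^+$ and $\phi_t=(2\eta-q_t)^+$ be the two clipping amounts, and put $B=\sum_to_t$.

*Step 1: overflow is profit.* We have $p_{t+1}=q_t+\phi_t-o_t$ and $\phi_t\le\eta$. Moreover, $\phi_t>0$ requires $p_t<3\eta$ and $Z_t<0$, and the latter has conditional probability at most $p_t$. So $\mathbb E_t\phi_t\le3\eta^2$. Summing the stake updates gives
$$\mathbb E\sum_tZ_t\ge\frac{\mathbb EB}\eta-\frac{\bar p}{h\eta}-(\Gamma+3)\eta\tau.$$
The terms $\bar p/(h\eta)=\bar pu/(16\Lambda)$ sum to at most $u$ over the audited arms. By (4), the last terms sum in expectation to at most $16(\Gamma+3)\Lambda^2\tau/u\le61u\Lambda^2$. Thus
$$\mathbb EP\ge\mathbb E\sum_{a\text{ audited}}B_a/\eta_a-62u\Lambda^2. \tag{8}$$

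*Step 2: a flag with $S<10\Lambda$ forces overflow.* In each round, $\ln q_t\le\ln p_{t+1}+o_t/\bar p$. Therefore
$$\sum_t\ln(q_t/p_t)\le\ln h+B/\bar p\le2\Lambda+B/\bar p.$$
With the notation of Lemma 3, $q_t/p_t=1+z_t+\Gamma v_t$. By (1), $\Gamma v_t\le\Gamma\eta/2\le1/2$, so this ratio is at most $2$. It follows that $\ln(q_t/p_t)\ge\ln(1+z_t)+\Gamma v_t/2$.

If the arm is flagged and $S<10\Lambda$, then $V>\Lambda$ and
$$\sum_t\ln(q_t/p_t)\ge(S+4V)+(\Gamma/2-4)V\ge10\Lambda+\Gamma\Lambda/2.$$
Comparing the two bounds gives
$$\frac B\eta\ge\frac{\bar p\,\Gamma\Lambda}{2\eta}=\frac{\Gamma u}{640\Lambda}=4u\Lambda^2. \tag{9}$$

*Step 3: other flags are rare.* By independence and Lemma 2, the expected number of arms with $G(a)>uh_a/2$ is at most $\sum_a2w_a\mathbb E[G(a)^+]/u\le8$. Every other arm has $\eta_aG(a)\le8\Lambda$. By (6), the expected number of these that are audited and have $S_a\ge10\Lambda$ is at most $Ke^{-2\Lambda}\le1$.

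So, in expectation, at most nine flags are not covered by (9). Substituting in (8) completes the proof. ∎

**Theorem 1.** There is an absolute constant $C$ and an algorithm, given only $K$ and $T$, whose regret on every instance is
$$R(T)\le C\Lambda^{7/2}\sqrt{(n+Q)T}.$$

*Proof.* First suppose $D$ is known. The best ranking is not random, so we may fix it. By (3) and Lemmas 3 and 4, the conditional expected regret in block $b$ is at most
$$103u\Lambda^2+\frac{2u}{w_{c_b}}\mathbb P(c_b\text{ is flagged})-4u\Lambda^2\,\mathbb EF_b.$$
Sum over the at most $3D$ blocks and apply Lemma 1:
$$R(T)\le309u\Lambda^2D+4u\Lambda^2(2n+Q+\mathbb EF)-4u\Lambda^2\,\mathbb EF\le317u\Lambda^2D.$$
Since $\tau\le2T/D$, this is $O(\Lambda^{7/2}\sqrt{DT})$. The same bound holds for runs shorter than $T$ rounds.

If $D$ is unknown, let $\nu_t$ count the spells started by round $t$, plus the inversions whose earlier-ending spell ended before round $t$. This nondecreasing quantity is known before playing round $t$ and is at most $n+Q$. Run a fresh copy with $D=2^i$ on the rounds where $2^{i-1}<\nu_t\le2^i$. These periods are not random, and the instance restricted to period $i$ has at most $2^i$ spells and inversions in total. The bounds for the periods form a geometric series. ∎

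*Remark 1:* For $n=K$ and $Q=0$ the bound is $\tilde O(\sqrt{KT})$. Even full feedback cannot improve this order: take $\lfloor K/2\rfloor$ equal periods, each offering two fresh arms with fair-coin losses.

*Remark 2:* Lemma 1 uses only a consistent preference between spells. Theorem 1 therefore also holds when the comparator may give an arm a new rank each time it is relisted.

## V. Limits of Advance Information

### A. Relistings and Forecast Errors

Both $n$ and $Q$ are necessary in Theorem 1. The proof adapts the construction of [1].

**Theorem 2.** Let $n\ge K\ge4$, $Q\ge0$, $T\ge2K$ and $M=\min\{n+Q,K^2,T\}$. The minimax regret $R^*$ over instances with at most $n$ spells and at most $Q$ inversions satisfies
$$\tfrac1{120}\sqrt{MT}\le R^*\le O\big(\Lambda^{7/2}\sqrt{MT}\big).$$

*Proof.* The upper bound is the best of Theorem 1, the trivial bound $T$, and the bound $O(K\sqrt{T\log K})$ of [1], which holds for every schedule.

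For the lower bound we use [2, Theorem 5.1]. For $k\ge2$ arms and $\tau$ rounds, it provides a distribution over loss sequences on which every learner has expected regret at least $\frac1{20}\min\{\sqrt{k\tau},\tau\}$ against the best arm.

Set one arm aside. Use $J=\max\{1,\lfloor M/(2K)\rfloor\}\le K/2$ epochs of length $\tau=\lfloor T/(2J)\rfloor\ge K$. The first epoch offers the other $K-1$ arms. In each epoch, draw fresh losses from the distribution above, and exclude the epoch's best arm from later epochs. Rounds outside the epochs have zero losses, and the last available set persists until round $T$.

If $Q\ge n$, run the epochs consecutively and use arm indices as forecasts. There are $K-1$ spells and at most $(J-1)K\le Q$ inversions. If $Q<n$, separate the epochs by single rounds offering only the spare arm, and forecast exactly. There are at most $JK\le n$ spells and no inversions. In both cases the forecasts reveal nothing about the current epoch's losses.

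The ranking that lists the epochs' best arms in chronological order plays the best arm in every epoch. Each epoch has at least $K/2$ arms, so the expected regret is at least $\frac J{20}\sqrt{K\tau/2}$. The claim follows from $\tau\ge T/(4J)$ and $JK\ge M/4$. ∎

### B. A Fully Known Schedule

The preceding construction hides which arms will be relisted. A different construction shows that revealing this helps little in the worst case.

**Theorem 3.** Let $K$ be sufficiently large, $K\le n\le K^2$ and $T\ge n$. There is a schedule with at most $n$ spells on which every learner, even one given the whole schedule, has
$$R(T)\ge2^{-O(\sqrt{\log K})}\sqrt{nT}$$
for some fixed loss sequence. In particular, known schedules can force regret $K^{1-o(1)}\sqrt T$.

*Proof.* See Appendix A. ∎

### C. Adaptive Losses

Our analysis uses the fact that losses are fixed before play. This assumption cannot be removed.

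**Theorem 4.** Let $K\ge4$ and $T\ge K^2$. There is a known schedule with at most one spell per arm on which an adversary that observes past actions forces $R(T)=\Omega(K\sqrt T)$ for every learner.

*Proof.* See Appendix B. ∎

## VI. Time and Storage Complexity

AMF stores two orderings and a constant number of real values per available arm. A round takes $O(K)$ arithmetic operations, and a block boundary takes $O(K\log K)$. This is consistent with the hardness result of [12], because an arbitrary schedule can have order $KT$ spells. Table I compares the guarantees.

**Table I. Ranking regret with bandit feedback and oblivious losses**

| Method | General bound | Case $n=K$, $Q=0$ | Polynomial time |
|---|---|---|---|
| EXP4 over rankings [1] | $O(K\sqrt{T\log K})$ | $O(K\sqrt{T\log K})$ | No |
| Restarting [4] at each change | $O(\sqrt{nKT})$ | $O(K\sqrt T)$ | Yes |
| AMF | $\tilde O(\sqrt{(n+Q)T})$ | $\tilde O(\sqrt{KT})$ | Yes |
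| Lower bound | $\Omega(\sqrt{T\min\{n+Q,K^2,T\}})$ | $\Omega(\sqrt{KT})$ | n/a |

## VII. Conclusion

When arms are listed once and their order of departure is known, competing with the best ranking costs no more than competing with the best fixed arm, up to logarithmic factors. Relistings and forecast errors raise the minimax regret through the single quantity $n+Q$, until it reaches the rate for arbitrary schedules. Our constants are large and have not been optimized. The correct power of $\log K$ in Theorem 1, and whether the subpolynomial loss in Theorem 3 is necessary, remain open.

## Appendix A: Proof of Theorem 3

We encode disjunctions by rankings, as in [12]. We then hide the informative arm among many others, as in lower bounds for bandits with expert advice [27]. Notation in this appendix is local.

*The schedule.* Put
$$k=\lceil\sqrt{\log_2K}\rceil,\quad m=\lfloor K/2\rfloor,\quad M=\lfloor K/(2k)\rfloor,\quad N=\lfloor n2^{-4k}\rfloor,\quad d=\lfloor M2^{-4k}\rfloor.$$
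There are $m$ permanent arms and $k$ groups of $M$ temporary arms. Use $N$ blocks of length $\tau=\lfloor T/N\rfloor$. Block $b$ offers all permanent arms and a set $C_b$ containing one arm from each group. Leftover rounds repeat the last set with zero losses. There are at most $m+kN\le n$ spells.

We choose the $C_b$ so that any $d$ of their indicator vectors are linearly independent modulo $2$. To see that this is possible, draw them independently and uniformly. If $j\le d$ given vectors sum to zero, their picks in each group split into equal pairs. This has probability at most
$$(j/M)^{jk/2}\le2^{-2k^2j}\le K^{-2j}.$$
A union bound gives failure probability at most $\sum_{j\ge1}(N/K^2)^j<1$.

*The losses.* Let $\varepsilon=2^{-k}/(8\sqrt\tau)$. In block $b$, arm $a$ has independent Bernoulli losses of mean $(1-\varepsilon y_b(a))/2$. Temporary arms have $y_b(a)=0$.

Under $\mathbb P_0$, the permanent arms have independent uniform signs $y_b(a)$. For a permanent arm $c$, the law $\mathbb P_c$ differs only in the signs of $c$. Each temporary arm receives a fair bit, and $y_b(c)=1$ if the bits in $C_b$ have even sum, and $-1$ otherwise. These signs are uniform and $d$-wise independent.

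Under $\mathbb P_c$, consider the ranking that puts the temporary arms with bit $1$ first and $c$ next. It plays $c$ in block $b$ with probability $2^{-k}$, and in that case $y_b(c)=1$. Let $\Phi_c\in[-1,1]$ be the average over the $N\tau$ rounds of a quantity that equals $1$ if $I_t=c$ and $y_b(I_t)$ otherwise. The expected regret is at least
$$\tfrac12\varepsilon N\tau\,\big(2^{-k}-\mathbb E_c\Phi_c\big). \tag{10}$$
We average over $c$, and may assume that the learner is deterministic.

*Behaviour under $\mathbb P_0$.* The posterior of the signs is a product distribution. The posterior mean $\mu$ of $y_b(a)$ starts at zero and changes only when $a$ is played in block $b$. On observing $\zeta=1-2\ell_t(a)$, it becomes $(\mu+\varepsilon\zeta)/(1+\varepsilon\mu\zeta)$. It is therefore a martingale with steps of size at most $2\varepsilon$.

At any time in a block, the expected sum over arms of the squared posterior means is thus at most $4\varepsilon^2\tau$. By Cauchy–Schwarz,
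$$\frac1m\sum_c\mathbb E_0\Phi_c\le\frac1m+2\varepsilon\sqrt\tau=\frac1m+\frac{2^{-k}}4. \tag{11}$$

Let $\mu_b(c)$ be the posterior mean at the end of block $b$, and $v_b(c)$ its second moment given the observations in earlier blocks. Then $\sum_{b,c}v_b(c)\le4\varepsilon^2N\tau$. For $\mathcal B_c=\{\sum_bv_b(c)>d/8\}$, Markov's inequality gives
$$\frac1m\sum_c\mathbb P_0(\mathcal B_c)\le\frac{4^{-k}N}{2md}=O(k4^{-k}). \tag{12}$$

*Comparing the laws.* Fix $c$. Let the *record* consist of the learner's observations and the signs of all arms except $c$. It determines $\Phi_c$. If the signs of $c$ are fixed to $y\in\{\pm1\}^N$, Bayes' rule shows that the record has density $\prod_b(1+y_b\mu_b(c))$ relative to $\mathbb P_0$.

Put $\bar\mu_b=\mu_b(c)\mathbf 1\{\sum_{b'\le b}v_{b'}(c)\le d/8\}$. These are martingale differences whose conditional variances sum to at most $d/8$. For an event $\mathcal E$ of the record that is disjoint from $\mathcal B_c$, define the multilinear polynomial
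$$\psi(y)=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\prod_b(1+y_b\bar\mu_b)\Big].$$
Then $\mathbb P_0(\mathcal E)=\psi(0)$, and $\mathbb P_c(\mathcal E)$ is the mean of $\psi$ over the signs of $c$.

Let $y$ be a sign vector and $\lambda$ a complex number with $|\lambda|=2$. Given earlier blocks, $|1+\lambda y_b\bar\mu_b|^2$ has mean one plus four times the conditional variance of $\bar\mu_b$. Hence
$$\mathbb E_0\prod_b|1+\lambda y_b\bar\mu_b|^2\le e^{d/2},\qquad\text{so}\qquad|\psi(\lambda y)|\le e^{d/4}.$$
By Cauchy's estimate, the homogeneous part of $\psi$ of degree $j$ has absolute value at most $e^{d/4}2^{-j}$ at $y$. The parts of degrees $1,\dots,d$ have mean zero by $d$-wise independence. Therefore
$$|\mathbb P_c(\mathcal E)-\mathbb P_0(\mathcal E)|\le e^{d/4}2^{-d}\le2^{-d/2}.$$
So the two laws of the record are within total variation distance $\mathbb P_0(\mathcal B_c)+2^{-d/2}$.

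With (11) and (12), this gives $\frac1m\sum_c\mathbb E_c\Phi_c\le2^{-k}/2$ for large $K$. By (10), the average regret is at least
$$4^{-k}N\sqrt\tau/32=\Omega\big(2^{-4k}\sqrt{nT}\big).$$
All losses are drawn before play, so for any randomized learner some fixed sequence attains this bound. ∎

## Appendix B: Proof of Theorem 4

The adversary neutralizes an arm once it has been sampled. Losses that depend on a threshold in the number of pulls also appear in [28].

Let $m=\lfloor K/2\rfloor$, $W=\lfloor m/2\rfloor$ and $J=\lfloor T/(mW)\rfloor$. Use $m$ permanent arms and $m$ blocks, each consisting of $J$ windows of $W$ rounds. Each block also offers its own temporary arm, with constant loss $1/2$. Leftover rounds have zero losses.

At the start of each window, draw a fair bit for every permanent arm. The arm's loss equals this bit up to and including its first pull in the window, and equals $1/2$ afterwards. The learner's expected loss is then $1/2$ in every round of every block.

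Choose a permanent arm $c$ uniformly, independently of the interaction. For a block $b$, let $Y_b=\sum_{t\in b}(1/2-\ell_t(c))$. A window contributes $\pm L/2$ to $Y_b$, where $L\le W$ is the number of rounds for which the bit is in force. The learner has not seen the bit when $L$ is determined. So the sign is uniform given $L$ and the earlier windows.

Thus $Y_b$ is a sum of $J$ martingale differences bounded by $W/2$, and Azuma's inequality gives $\mathbb EY_b^4=O(J^2W^4)$. At least half the permanent arms are not pulled in any given window, so $\mathbb EY_b^2\ge JW^2/8$. By Hölder's inequality,
$$\mathbb EY_b^+=\tfrac12\mathbb E|Y_b|\ge\frac{(\mathbb EY_b^2)^{3/2}}{2(\mathbb EY_b^4)^{1/2}}=\Omega(W\sqrt J).$$

Rank the temporary arms of the blocks with $Y_b<0$ first, then $c$, then the rest. This ranking gains $\sum_bY_b^+$ over the constant loss $1/2$. Hence $R(T)=\Omega(mW\sqrt J)=\Omega(K\sqrt T)$. ∎
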